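# Compaction with witnesses takes $\Omega(m^{1.506})$ time, or more

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlin's $O(nm)$ max flow algorithm has two bottlenecks: building compact networks on the critical nodes, and turning their flows back into flows on the original arcs. Dadush, Orlin, Sidford, and Végh isolated these tasks as the incremental transitive cover problem, in which every pseudo-arc comes with a witness. The rest of their max flow algorithm runs in $m^{3/2+o(1)}$ time, and they gave a lower bound with the same exponent $3/2$ under the OMv conjecture.

We prove, without any conjecture, that the exponent $3/2$ cannot be attained. We construct sparse networks on which the compact networks and their witnesses have total size at least $m^{223/148-o(1)} = \Omega(m^{1.506})$. The bound holds even if all phases are known in advance, the compact networks contain arbitrary new nodes, and witnesses are generalized to nonnegative combinations of flows. It is a bound on this method, and not on the max flow problem itself.

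We also show that for a fixed acyclic graph and known critical sets of total size $O(m)$, size $\widetilde O(m^{8/5})$ always suffices.

## 1 Introduction

Consider the max flow problem on a network with $n$ nodes and $m$ arcs. Orlin [16], building on King, Rao, and Tarjan [13], solved it in strongly polynomial time $O(nm)$, and in time $O(n^2/\log n)$ when $m = O(n)$. In each phase of his algorithm only some nodes are *critical*, and there are $O(m)$ critical nodes over all phases. The other nodes are removed by *compaction*, which replaces paths of abundant arcs by pseudo-arcs. The $O(nm)$ term pays for finding the pseudo-arcs, using Italiano's data structure [12], and for expanding them into paths.

Dadush, Orlin, Sidford, and Végh [8] turned this approach into a reduction to a data structure problem called *incremental transitive cover*. The data structure receives $O(m)$ arcs and a sequence of node sets of total size $O(m)$. For each set it outputs a graph with the correct reachability on that set. It also keeps a *witness list*, which records how each output arc is composed from earlier arcs.

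A set of $c$ nodes can be answered with $\min\{c^2, m\}$ arcs, so $O(m^{3/2})$ output arcs suffice in total. With almost-linear time flow algorithms [6], everything outside the data structure then takes $m^{3/2+o(1)}$ time. The authors of [8] also derived a lower bound with exponent $3/2$ for the data structure from the OMv conjecture [10]. They pointed out that the two exponents agree, and they asked what further lower bounds hold.

Stronger assumptions give more. Detecting a directed $k$-cycle reduces to a batch of reachability queries, so the $k$-cycle hypothesis (see [3]) implies a nearly quadratic bound. We know of no earlier unconditional bound above $m^{3/2}$, and counting output arcs cannot give one.

**Our contribution.** We charge only for the output arcs and the witnesses. All computation is free.

1. There are acyclic graphs with at most $m$ nodes and arcs, and disjoint node sets in them, for which the total charge is at least $m^{223/148-o(1)}$ (Theorem 1). Thus no data structure for incremental transitive cover with witness lists runs in $m^{3/2+o(1)}$ time. This includes data structures that use randomization or fast matrix multiplication.
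2. These sets arise as critical nodes in the phases of a max flow problem with $m = O(n)$ (Theorem 2). In particular, they arise in Orlin's algorithm.
3. For a fixed acyclic graph and known sets, a charge of $O(m^{8/5}\log^2 m)$ is always attainable (Theorem 3). So no example of this kind can give a bound near $nm$.

Our example has $m^{75/148+o(1)}$ phases, each with $m^{73/148+o(1)}$ critical nodes. Orlin's compact networks for these phases have only $m^{221/148+o(1)}$ arcs altogether. Nevertheless, up to a factor $m^{o(1)}$, the cheapest strategy is to use the entire network in every phase.

The lower bound requires a witness for every output arc, as in [8]. It does not apply to an algorithm that determines reachability without witnesses and later finds paths only for the pseudo-arcs that carry flow.

Several of our ingredients are known. Graphs with many unique paths, obtained from convexity, are due to Hesse [11] and to Coppersmith and Elkin [7]. Moving in different coordinates in turn, to keep the graph sparse, is also Hesse's idea; see Lu et al. [14]. Haeupler, Roeyskoe, and Zhang [9] prove lower bounds on the number of concatenations needed to derive shortcut sets. Bodwin [5] proves lower bounds for subgraphs that preserve all distances within a single node set.

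The new difficulty is that $O(m)$ terminals must specify almost $m^{3/2}$ long paths. Each set of $c$ terminals has to force nearly $c^2$ disjoint paths, and these paths have to fill nearly the whole graph. We achieve this by attaching many copies of one graph to common terminals, following the pattern of a Ruzsa–Szemerédi graph [18].

Section 2 defines the cost of compaction and proves a counting lemma. Sections 3, 4, and 5 construct the example, and Section 6 derives the lower bound. Section 7 turns the example into a max flow problem. Section 8 gives the upper bound.

## 2 Notation, covers, and a counting lemma

We write $[z] = \{0,1,\dots,z-1\}$. Let $H = (N,A)$ be an acyclic directed graph, which plays the role of the abundance graph. We write $i \Rightarrow j$ if $H$ has a directed path from $i$ to $j$. A *unit flow* from $i$ to $j$ is a convex combination of the incidence vectors of such paths.

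A *cover* of a set $S \subseteq N$ is a directed graph $C$ whose nodes include $S$, together with a vector $f(e) \in \mathbb R^A_{\ge 0}$ for each arc $e$ of $C$. We call $f(e)$ the *lift* of $e$. For all distinct $i,j \in S$ we require the following.

1. If $i \Rightarrow j$, then $C$ has a path from $i$ to $j$.
2. The lifts along any path from $i$ to $j$ in $C$ sum to a unit flow from $i$ to $j$ in $H$.

The other nodes of $C$ need not belong to $N$.

A *compaction scheme* for $S_1,\dots,S_q$ consists of a cover of each set and one common list of vectors. Each entry of the list is a nonnegative linear combination of two *operands*, each of which is a unit vector of $\mathbb R^A$ or an earlier entry. Every lift must be zero, a unit vector, or an entry. The *cost* of the scheme is the length of the list plus the total number of arcs in the covers.

A *witness list* is the special case in which each entry derives a pseudo-arc $(i,j)$ from arcs $(i,k)$ and $(k,j)$ that are original or already derived. Its vector is the sum of their two vectors. The predecessor matrix in [16] is such a list. The covers and witness lists of [8] also form a compaction scheme, and the time spent writing them is at least proportional to its cost.

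Suppose that some arcs of $H$ are *marked*. A nonempty set $P$ of marked arcs is *forced* by $S$ if there are $i,j \in S$ with $i \Rightarrow j$ such that every path from $i$ to $j$ has $P$ as its set of marked arcs. The next lemma adapts the argument of Mehlhorn [15] and Pippenger [17] for Boolean sums.

**Lemma 1.** (Counting lemma). *Let $\lambda \ge 1$ and $D \ge 2$. For each $k$, let $\mathcal L_k$ be a family of pairwise disjoint sets forced by $S_k$, each with at least $\lambda D$ arcs. Suppose that sets from different families share at most $\lambda$ arcs. Then every compaction scheme costs at least $D\sum_k |\mathcal L_k|$.*

*Proof.* For a vector $g$, let $\sigma(g)$ be the set of marked arcs in its support. We say that an entry $g$ *belongs* to a set $P \in \mathcal L_k$ if $\sigma(g) \subseteq P$ and $|\sigma(g)| > \lambda$. An entry belongs to at most one set. Let $L_P$ be the number of entries that belong to $P$.

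Fix $P \in \mathcal L_k$ and nodes $i,j$ that force it. Choose a path from $i$ to $j$ in the cover of $S_k$. Its lifts are nonnegative and sum to a unit flow, so the sets $\sigma(f(e))$ along the path have union $P$. Let $r_P$ count the arcs of the path with $\sigma(f(e)) \ne \emptyset$. The members of $\mathcal L_k$ are disjoint, so no arc of the cover is counted for two of them. Hence the cost is at least $\sum_P (r_P + L_P)$.

Start with the collection of these $r_P$ lifts. While it contains an entry that belongs to $P$, take the latest such entry in the list and replace it by its operands that have positive coefficients. This preserves the union of the sets $\sigma(\cdot)$ and enlarges the collection by at most one. No entry is replaced twice.

At the end, at most $r_P+L_P$ vectors remain. Each has at most $\lambda$ marked arcs, and together they cover $P$. Therefore $r_P + L_P \ge D$. □

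## 3 The core and its lines

Let $b$ be a large integer, and set

$$D = b^2,\qquad B = b^5,\qquad X = DB = b^7,\qquad Y = DB^2 = b^{12},\qquad R = BY = b^{17}.$$

For $p \in \mathbb Z^{16}$, let $p^-$ consist of its first eight coordinates and $p^+$ of its last eight. We write $|p|$ for the Euclidean norm, $e_k$ for the $k$-th unit vector, and $\mathbf 1$ for a vector of ones.

The *core* has a node $(\ell,p,y)$ for each *layer* $\ell \in \{0,\dots,16D\}$, *position* $p \in [3X]^{16}$, and integer *height* $y$ with $|y| \le 320Y$. For $\ell < 16D$, let $k = 1 + (\ell \bmod 16)$. For each *step* $a \in [2B]$ there is an arc

$$(\ell,\,p,\,y) \to (\ell+1,\; p + a e_k,\; y + a^2),$$

provided that its head is a node. A path through all the layers takes $D$ steps in each coordinate.

A *direction* is a vector $v \in [2B]^{16}$. The *$v$-level* of the node $(\ell,p,y)$ is $y - 2v\cdot p$.

For $h \in [Y]$ and $p \in [X]^{16}$, the *line* $L(v,h,p)$ is the path through all the layers that starts at position $p$ and $v$-level $h$, and always takes step $v_k$ in coordinate $k$. Its coordinates stay below $3X$ and its heights stay in $[0,129Y]$, so it exists in the core. Its last node has position $p+Dv$ and $v$-level $h - D|v|^2$.

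**Lemma 2.** (Rigidity lemma). *Suppose that a path from the first layer to the last starts at $v$-level $h$ and ends at $v$-level $h - D|v|^2$. Then for each $k$, all of its steps in coordinate $k$ equal $v_k$.*

*Proof.* A step $a$ in coordinate $k$ changes the $v$-level by $a^2 - 2av_k = (a-v_k)^2 - v_k^2$. The terms $-v_k^2$ sum to $-D|v|^2$ over the path. Hence the squares $(a-v_k)^2$ sum to zero. □

**Lemma 3.** (Overlap lemma). *Two distinct lines share at most 15 arcs. They share no arc if their directions are equal, or if their directions differ in every coordinate.*

*Proof.* Distinct lines with the same direction differ by the same nonzero vector in every layer, so they are disjoint. If the directions differ in every coordinate, then the lines take different steps out of every layer and share no arc.

Finally, suppose that two lines meet in layers $\ell$ and $\ell' \ge \ell + 16$. Between these layers both take the same positive number of steps in coordinate $k$, with the same total displacement. This holds for every $k$, so their directions are equal and the lines coincide. □

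## 4 Blocks

Fix $v$ and $h$, and arrange the $X^{16}$ lines $L(v,h,p)$ in a square array with rows indexed by $p^-$ and columns by $p^+$. We would like one node that reaches a whole row and one node that is reached from a whole column. Direct arcs would be too numerous, so we use a butterfly graph shared by all $v$ and $h$.

A *fan* has a node $(k,\alpha,z,y)$ for each $k \in \{0,\dots,8\}$, $\alpha \in [3X]^8$, $z \in [3X]^k \times [2B]^{8-k}$, and integer $y$ with $|y| \le 320Y$. For $k \ge 1$ and $\xi \in [3X]$, it has an arc

$$(k-1,\alpha,z,y) \to (k,\;\alpha,\;z',\;y + 2z_k\xi),$$

provided that the head is a node. Here $z'$ is $z$ with its $k$-th entry replaced by $\xi$. An arc is determined by its head and the old entry $z_k$, so every in-degree is at most $2B$.

Nodes with $k=0$ are *roots*, written $\langle \alpha,z,y\rangle$. Nodes with $k=8$ are *leaves*. A path in the fan raises the height by at most $96Y$. So if $|y| \le 200Y$, the root $\langle\alpha,z,y\rangle$ reaches exactly the leaves

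$$(8,\;\alpha,\;\zeta,\;y + 2z\cdot\zeta), \qquad \zeta \in [3X]^8. \tag{1}$$

A *block* consists of the core and two fans.

- In the *entry fan*, the leaf $(8,\alpha,\zeta,y)$ is identified with the core node $(0,(\alpha,\zeta),y)$.
- In the *exit fan*, all arcs are reversed, and the leaf $(8,\gamma,\zeta,y)$ is identified with the core node $(16D,(\zeta,\gamma),y)$.

A block has $O(DX^{16}YB) = O(b^{131})$ nodes and arcs.

For a direction $v$, a level $h \in [Y]$, and $\alpha,\beta \in [X]^8$, we define a root of the entry fan and a root of the exit fan:

$$\mathrm{in}(v,h,\alpha) = \langle \alpha,\; v^+,\; h + 2v^-\cdot\alpha\rangle, \tag{2}$$

$$\mathrm{out}(v,h,\beta) = \langle \gamma,\; v^-,\; h - D|v|^2 + 2v^+\cdot\gamma\rangle, \quad\text{where } \gamma = \beta + Dv^+. \tag{3}$$

Both heights lie between $-64Y$ and $97Y$, so (1) applies.

**Lemma 4.** (Row and column lemma). *The block has a path from $\mathrm{in}(v,h,\alpha)$ to $\mathrm{out}(v,h,\beta)$. Every such path crosses the core along the line $L(v,h,(\alpha,\beta))$.*

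*Proof.* By (1) and (2), the first root reaches exactly those nodes of the first layer that have $p^- = \alpha$ and $v$-level $h$. By (1) and (3), the second root is reached from exactly those nodes of the last layer that have $p^+ = \beta + Dv^+$ and $v$-level $h - D|v|^2$. The stated line joins a node of the first kind to one of the second kind.

By Lemma 2, any path that does so has displacement $Dv$. Its initial position is therefore $(\alpha,\beta)$, and it is the stated line. □

## 5 Induced matchings and the graph $H$

The lines with given $v$ and $h$ use only a $\Theta(1/R)$ fraction of the core's arcs. Filling the core takes $R$ such arrays. With separate terminals for each array, only a $1/R$ fraction of the terminal pairs would be assigned a line, which is too few for our purpose.

We instead take $R$ blocks, each filled by $R$ arrays, and let all the blocks share the same terminals. Unwanted paths are excluded by *induced matchings*. A matching in a graph is induced if no other edge of the graph joins two nodes that it covers. The next lemma is a known consequence of Behrend's sphere construction [4]; see [18] and [2]. We include its short proof.

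**Lemma 5.** *There is a bipartite graph with $R^{1+o(1)}$ nodes whose edges are partitioned into $R$ induced matchings, each with $R$ edges.*

*Proof.* Let $d = \lceil\sqrt{\log R}\,\rceil + 2$ and $K = \lceil (dR)^{1/(d-2)}\rceil$. The squared norm takes at most $dK^2$ values on $[K]^d$. So there is a set $\Sigma \subseteq [K]^d$ of $R$ points with a common norm $\rho$.

Choose any $R$ points $z \in [K]^d$. For each of them, form the matching that joins the left node $z - \sigma$ to the right node $z+\sigma$, for all $\sigma \in \Sigma$. An edge determines its midpoint $z$, so the matchings are edge-disjoint.

The two ends of any edge are at distance $2\rho$. If $z-\sigma$ is adjacent to $z + \sigma'$, then $|\sigma+\sigma'| = 2\rho$, which implies $\sigma = \sigma'$. Thus each matching is induced. Each side has at most $(2K)^d \le 4^d (dR)^{1+2/(d-2)} = R^{1+o(1)}$ nodes. □

Let $\Pi$ be the node set of this graph, without isolated nodes, and let $M_1,\dots,M_R$ be its matchings. Label the edges of each matching bijectively by the pairs $(\theta,h) \in [B]\times[Y]$.

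Let $W = \{0\}\times[B]^{15}$. For $w \in W$ and $\theta \in [B]$, the vector $w + \theta\mathbf 1$ is a direction. It determines both $\theta$, which is its first coordinate, and $w$.

**Construction 1.** The graph $H$ and the sets $S_w$.

**Step 1.** Create $R$ disjoint blocks, one for each matching. Mark the arcs of their cores. Write $\mathrm{in}_\mu$ and $\mathrm{out}_\mu$ for the roots (2) and (3) in block $\mu$.

**Step 2.** For each $w \in W$, create a set $S_w$ of new nodes $(w,\pi,\alpha)$, where $\pi \in \Pi$ and $\alpha \in [X]^8$. These are the *terminals*. A terminal is *left* or *right* according to the side of $\pi$.

**Step 3.** Give each terminal $(w,\pi,\alpha)$ one *target* in every block $\mu$ such that $M_\mu$ covers $\pi$. If the covering edge has label $(\theta,h)$, the target is $\mathrm{in}_\mu(w+\theta\mathbf 1,h,\alpha)$ for a left terminal and $\mathrm{out}_\mu(w+\theta\mathbf 1,h,\alpha)$ for a right terminal.

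**Step 4.** Create one *hub* for each distinct set of targets. Add an arc from each left terminal to its hub, and arcs from that hub to its targets. Do the same for the right terminals with the arcs reversed.

The graph $H$ is acyclic. Every path from a left terminal to a right terminal passes through exactly one block.

**Lemma 6.** (Size lemma). *There are $b^{75}$ sets $S_w$, each of size $b^{73+o(1)}$. If $\nu = b^{148+o(1)}$ denotes the number of terminals, then $H$ has $\Theta(\nu)$ nodes and $\Theta(\nu)$ arcs.*

*Proof.* We have $|W| = B^{15} = b^{75}$ and $|S_w| = |\Pi|X^8 = b^{73+o(1)}$. Since $|\Pi| \ge 2R$, we also have $\nu \ge b^{148}$. Each terminal is incident to one arc. The blocks have $O(Rb^{131}) = O(b^{148})$ nodes and arcs.

It remains to count the hubs. Let $v = w+\theta\mathbf 1$. By (2),

$$\mathrm{in}(v,h,\alpha) = \langle \alpha,\; w^+ + \theta\mathbf 1,\; h + 2\,w^-\cdot\alpha + 2\theta\,\mathbf 1\cdot\alpha\rangle.$$

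So the targets of a left terminal are determined by $\pi$, $\alpha$, $w^+$, and the integer $w^-\cdot\alpha \in [8Y]$.

For a right terminal $(w,\pi,\beta)$, let $\gamma_0 = \beta + Dw^+ \in [2X]^8$, and let

$$\eta = \frac{|\gamma_0|^2 - |\beta|^2}{D} = 2w^+\cdot\beta + D|w^+|^2 \in [24Y].$$

In (3) we have $\gamma = \gamma_0 + D\theta\mathbf 1$, and the height equals

$$h - D|v^-|^2 + \frac{|\gamma|^2 - |\beta|^2}{D} \;=\; h - D|v^-|^2 + \frac{|\gamma|^2 - |\gamma_0|^2}{D} + \eta.$$

So the targets are determined by $\pi$, $\gamma_0$, $w^-$, and $\eta$.

Hence there are $O(|\Pi|X^8B^8Y) = b^{125+o(1)}$ hubs. Each has at most $R$ targets, which gives at most $b^{142+o(1)}$ further arcs. □

Let $\mathcal L_w$ be the family of all lines $L(w+\theta\mathbf 1,h,p)$ in all $R$ blocks, where $\theta \in [B]$, $h \in [Y]$, and $p \in [X]^{16}$. We regard each line as a set of arcs.

**Lemma 7.** (Forcing lemma). *Every line of $\mathcal L_w$ is forced by $S_w$.*

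*Proof.* Consider the line $L(v,h,(\alpha,\beta))$ in block $\mu$, where $v = w+\theta\mathbf 1$. Let $(\pi,\pi')$ be the edge of $M_\mu$ with label $(\theta,h)$, where $\pi$ is on the left. We use the terminals $(w,\pi,\alpha)$ and $(w,\pi',\beta)$.

If a path between them passes through block $\mu'$, then $M_{\mu'}$ covers both $\pi$ and $\pi'$. This matching is induced, so it contains the edge $(\pi,\pi')$. The matchings are edge-disjoint, so $\mu' = \mu$.

In block $\mu$, the targets of the two terminals are $\mathrm{in}_\mu(v,h,\alpha)$ and $\mathrm{out}_\mu(v,h,\beta)$. By Lemma 4, a path between them exists, and the marked arcs of every such path form the given line. □

## 6 A lower bound of $m^{223/148-o(1)}$

**Theorem 1.** *For every sufficiently large $m$, there is an acyclic graph with at most $m$ nodes and at most $m$ arcs, and a family of disjoint node sets in it, for which every compaction scheme costs at least $m^{223/148-o(1)}$.*

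*Proof.* We apply Lemma 1 to $H$ with $\lambda = 15$. Each line has $16D$ arcs, and the lines of $\mathcal L_w$ are forced by $S_w$.

Lines in different blocks are disjoint. Two lines of $\mathcal L_w$ in the same block have directions that are equal or differ in every coordinate, so they are arc-disjoint by Lemma 3. Lines from different families have different directions, so they share at most 15 arcs.

Each family has $R \cdot BY\cdot X^{16} = b^{146}$ lines. The cost is therefore at least

$$D\cdot|W|\cdot b^{146} = b^{2+75+146} = b^{223}. \tag{4}$$

Choose the largest $b$ for which $H$ has at most $m$ nodes and arcs. By Lemma 6, $m = b^{148+o(1)}$. □

In particular, if the list has at most $b^{223}/2$ entries, then the average cover has at least $b^{148}/2 = m^{1-o(1)}$ arcs. Using $H$ itself as every cover costs $b^{223+o(1)}$, so (4) is essentially exact for this example.

**Corollary 1.** *Every data structure for incremental transitive cover that writes its covers and its witness list explicitly needs $n^{223/148-o(1)}$ time on some input with $n$ nodes, at most $n$ arc insertions, and total query size at most $n$.*

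*Proof.* Take $m=n$ in Theorem 1 and pad with isolated nodes. Insert all the arcs, and then query each set once. Any correct execution writes a compaction scheme. □

## 7 The example as a max flow problem

A max flow algorithm does not make arbitrary queries, and it may contract nodes. In this section, we show that the sets $S_w$ do occur and that no contraction takes place.

We first recall the terms of [16]. An arc is *external* if it is incident to the source $s$ or the sink $t$, and *internal* otherwise. Arcs of capacity zero are added so that each internal arc has a reversal and each node $j \neq s,t$ has arcs $(s,j)$ and $(j,t)$. In particular, $n \le m$ for the networks below.

Let $u$ be the capacities, and let $x$ be a feasible flow with residual capacities $r$. Let $\Delta > 0$ be at least the amount of flow still to be sent.

- An arc $(i,j)$ is *abundant* if $r_{ij} \ge 2\Delta$.
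- An arc that is not abundant is *anti-abundant* if it is external or its reversal is abundant.
- An arc is *medium* if $r_{ij} \ge \Delta/(64m^2)$ and $u_{ij} + u_{ji} < 4\Delta$. (The sum is written $r_{ij}+r_{ji}$ in [16]. The two agree for internal arcs, and we use capacities for external arcs as well.)
- The *potential* $\Phi(j)$ is the residual capacity of the anti-abundant arcs entering $j$, minus that of the anti-abundant arcs leaving $j$.
- A node $j \ne s,t$ is *critical* if it is incident to a medium arc or if $|\Phi(j)| \ge \Delta/(16nm)$.

A *compacting algorithm* starts from the zero flow and proceeds in phases. In each phase it has such a bound $\Delta$, and it builds a cover of the critical nodes in the graph of abundant arcs. It then sends flow only on arcs that are abundant, are anti-abundant, or join two critical nodes. All of its lifts come from one list, and its cost is defined as in Section 2.

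We form a network $G$ from $H$. Give each arc of $H$ infinite capacity, and number the terminal sets $S_1,\dots,S_q$. For each $j \in S_k$, add a node $j'$ and three arcs $(s,j)$, $(j,j')$, and $(j',t)$, each of capacity

$$\varepsilon_k = (256m^2)^{q-k}.$$

Here $m$ is the number of arcs of $G$. By Lemma 6, both $n$ and $m$ are $\Theta(\nu)$. Every max flow saturates all of the added arcs.

**Lemma 8.** *For every feasible flow in $G$ and every valid $\Delta$, the following hold.*

1. *The abundant arcs are the arcs of $H$ and possibly some arcs $(j',j)$.*
2. *Every critical node is $j$ or $j'$ for some $j \in S_k$ with $\Delta/(64m^2) \le \varepsilon_k < 4\Delta$. At most one index $k$ satisfies these inequalities.*

*Proof.* The flow still to be sent equals the total residual capacity of the arcs $(s,j)$. It also equals that of the arcs $(j,j')$, and that of the arcs $(j',t)$. So none of these arcs is abundant.

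Consider an arc of $H$, and let $Z$ be the set of nodes of $H$ that reach its tail, including the tail itself. The arc leaves $Z$, and no arc of $H$ enters $Z$. Its flow is thus at most

$$\sum_{j} (x_{sj} - x_{jj'}) \le \sum_j r_{jj'} \le \Delta,$$

where $j$ ranges over the terminals in $Z$. So its reversal is not abundant. This proves statement 1.

For statement 2, note that arcs of $H$ and their reversals are never medium. The reversals are anti-abundant, and their contribution to $\Phi(j)$ is the net flow out of $j$ on arcs of $H$. This is zero if $j$ is not a terminal, and it is $x_{sj} - x_{jj'}$ if $j$ is a terminal.

Now let $j \in S_k$. If $\varepsilon_k \ge 4\Delta$, then $x_{jj'} \ge 3\Delta$, so $(j,j')$ is anti-abundant. Hence

$$\Phi(j) = (\varepsilon_k - x_{sj}) - (\varepsilon_k - x_{jj'}) + (x_{sj} - x_{jj'}) = 0,$$

and $\Phi(j') = r_{jj'} - r_{j't} = 0$. If $\varepsilon_k < \Delta/(64m^2)$, then

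$$\Phi(j) = -\Phi(j') = \varepsilon_k - x_{jj'} < \Delta/(16nm).$$

In neither case is $j$ or $j'$ incident to a medium arc, so neither is critical. The last claim holds because consecutive capacities differ by the factor $256m^2$. □

By statement 1, there is never an abundant cycle or an abundant external arc. These are the only structures that are contracted in [16].

**Theorem 2.** *On the networks $G$, which have $m = O(n)$, every compacting algorithm costs at least $m^{223/148-o(1)}$.*

*Proof.* Fix $k$, and consider the first phase that sends flow on an arc $(j,j')$ with $j \in S_k$. At the start of the phase, this arc has no flow, so it is neither abundant nor anti-abundant. Its ends must therefore be critical. By Lemma 8, $\Delta/(64m^2) \le \varepsilon_k < 4\Delta$.

All the arcs $(j,j')$ with $j \in S_k$ are then medium, so every node of $S_k$ is critical. Different indices $k$ give different phases.

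No abundant arc enters a node $j'$. A flow on abundant arcs between two nodes of $H$ therefore uses only arcs of $H$. After we drop the other coordinates from all vectors, the covers of these $q$ phases form a compaction scheme for $S_1,\dots,S_q$ in $H$. The theorem follows from (4). □

The same argument applies to procedure *improve-approx-2* of [16], started from the zero flow. That procedure has three cases.

1. It uses the whole residual network if more than $m^{9/16}$ nodes are critical. By Lemma 8 this never happens, since $2|S_k| = m^{73/148+o(1)}$.
2. If fewer than $m^{1/3}$ nodes are critical, it uses a network with fewer than $2m^{1/3}$ nodes. Before flow reaches them, the nodes $j'$ with $j \in S_k$ all pass or all fail the test for inclusion. They are too many to pass, so such a phase sends no flow to them.
3. Otherwise it builds the compact network on the critical nodes.

Thus each $S_k$ is first served in the last of these cases, in a phase of its own.

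## 8 An upper bound of $\widetilde O(m^{8/5})$

In this section, we bound how much Theorem 1 could be improved. Let $\mathrm{RP}(n,p)$ be the least number with the following property: in any directed graph with at most $n$ nodes, any $p$ or fewer reachable pairs remain reachable in some subgraph with at most $\mathrm{RP}(n,p)$ arcs. Such a subgraph is called a *reachability preserver*. Abboud and Bodwin [1] proved that

$$\mathrm{RP}(n,p) = O\big(n + (np)^{2/3}\big). \tag{5}$$

We combine preservers with node sampling in the style of Ullman and Yannakakis [19].

**Lemma 9.** *Any $p$ reachable pairs in an acyclic graph with $n$ nodes can be derived by a witness list of length $O((\mathrm{RP}(n,p) + p)\log^2 n)$.*

*Proof.* We work in rounds. In each round, we have a graph whose arcs are original or already derived, and at most $p$ pairs that are connected in it. Fix a path for each pair, and let $\lambda = \lceil 3\log_2 n\rceil + 2$.

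Keep each node independently with probability $1/2$. The paths contain at most $n^3$ runs of $\lambda$ consecutive nodes, so the probability that some run has no kept node is at most $1/4$. By Markov's inequality, the probability of keeping more than three quarters of the nodes is at most $2/3$. Fix a choice for which neither event occurs.

Replace each pair by the first and last kept nodes on its path, or discard it if there are fewer than two. The old pair can be derived from the new one, or from the current arcs alone if it was discarded, with at most $2\lambda$ entries.

Form the graph that joins consecutive kept nodes on the fixed paths. In this graph, take a preserver for the new pairs with at most $\mathrm{RP}(n,p)$ arcs. Derive each of its arcs with at most $\lambda$ entries, and pass the preserver to the next round.

After $O(\log n)$ rounds, no pairs remain. We then derive the pairs themselves, going through the rounds in reverse order. Each round accounts for $O(\lambda(\mathrm{RP}(n,p)+p))$ entries. □

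**Theorem 3.** *Suppose that an acyclic graph has at most $m$ nodes and arcs, and that the given node sets have total size at most $m$. For every integer $c \ge 1$, there is a compaction scheme that uses a witness list and costs*

$$O\big(m^2/c + (\mathrm{RP}(m,mc) + mc)\log^2 m\big).$$

*In particular, there is one of cost $O(m^{8/5}\log^2 m)$.*

*Proof.* At most $m/c$ sets have more than $c$ nodes. Cover each of them by the whole graph. Cover every other set by the pseudo-arcs joining its reachable pairs. There are at most $mc$ of these pseudo-arcs, and Lemma 9 derives them. For the last statement, take $c = \lceil m^{2/5}\rceil$ and use (5). □

Theorem 3 is an existence statement, and it does not give a faster max flow algorithm. Together with Theorem 1, it places the worst-case exponent of compaction schemes between $223/148$ and $8/5$. We have not determined its exact value.

Most of this gap is tied to the gap for preservers. The largest lower bounds on $\mathrm{RP}(n,p)$ that we know of are $\Omega(n^{2/(d+1)}p^{(d-1)/d})$ for integers $d \ge 2$ [7, 1]. At $p = n^{1.48}$, all of them have exponent below $1.52$. Taking $c = \lceil m^{0.48}\rceil$ in Theorem 3 shows that any exponent above $1.52$ in Theorem 1 would improve those bounds.
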